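# The information-theoretic threshold for maintaining a metric k-facility location solution with few swaps is 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the metric $k$-facility location problem opens at most $k$ facilities and pays for opening them and for serving the clients. We study how good a solution can be kept with few changes when opening costs and client demands are updated, one at a time, in a fixed and known metric space. We give a deterministic online algorithm that keeps a $(2+\epsilon)$-approximate solution while opening or closing an amortized number $(\log(2k)/\epsilon)^{O(1)}$ of facilities per update. This algorithm does not run in polynomial time. The factor 2 is tight: for $k\ge 50/\epsilon^2$, ratio $2-\epsilon$ requires $\Omega(\epsilon^2k)$ changes per update, even if the updates are known in advance. For the $k$-median problem with a fixed set of facilities, the factor 2 disappears. There, any deterministic $\alpha$-approximation algorithm yields ratio $(1+\epsilon)\alpha$ with the same number of changes and polynomial overhead.

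**Mathematics Subject Classification.** 68W25, 68W27, 68W40.

**Keywords and phrases.** $k$-facility location, $k$-median, swaps, recourse, consistent clustering.

## 1. Introduction

Let $F$ be a finite set of facilities and $C$ a finite set of clients in a metric space with distance $c$. We call facilities and clients *points*, and different points may share a location. An *instance* gives each facility $i$ an opening cost $f_i\in[0,\infty]$, at least one of them finite, and each client $j$ a demand $w_j\ge0$. The $k$-facility location problem asks for a nonempty set $S\subseteq F$ of size at most $k$ that minimizes

$$\mathrm{cost}(S)=\mathrm{cost}_f(S)+\mathrm{cost}_s(S)=\sum_{i\in S}f_i+\sum_{j\in C}w_j\,c(j,S).$$

When all opening costs are zero this is the $k$-median problem.

Arya *et al.* [1] showed that local search with swaps has ratio $3+\epsilon$ for $k$-median. With opening costs, Zhang [15] obtained $2+\sqrt3+\epsilon$, and Samei and Solis-Oba [14] proved that swaps alone achieve this. LP rounding gives $3.25$ [6], and the optimal ratio $1+2/e+\epsilon$ for $k$-median was recently obtained in [13].

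These results bound the cost of the final solution, but allow it to be completely different from the initial one. This matters when the facilities already exist and the data keep changing. Consider instances $I_0,\dots,I_T$ on the same known metric, where each differs from the previous one by an *update* of one opening cost or one demand. Cost $\infty$ and demand $0$ model absent points, so insertions and deletions of both facilities and clients are included. An online algorithm outputs a solution $S_t$ after seeing $I_t$. Its *recourse* is $\sum_{t\ge1}|S_t\triangle S_{t-1}|$, so a swap counts as two changes. We write $\mathrm{opt}_t$ for the optimum of $I_t$.

Lattanzi and Vassilvitskii [12] introduced this measure for clustering under insertions of points. In that setting, constant ratios with nearly optimal recourse are known [9] (see also [10]), and Chan *et al.* [5] turn an $\alpha$-approximation algorithm into one of ratio $(1+\epsilon)\alpha^2$. For insertions and deletions, Bhattacharya, Costa and Farokhnejad [3], improving on [4], maintain a $k$-median solution with a large constant ratio. Their amortized recourse is polylogarithmic in the number of points and the aspect ratio. Client updates in facility location without a cardinality bound are treated in [7]. Dütting *et al.* [8] determined the best ratio compatible with small recourse for submodular maximization under insertions. We know of no such threshold for fully dynamic location problems.

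### 1.1. Contributions

Throughout, $0<\epsilon\le1$. Our first two theorems determine the threshold.

**Theorem 1.1.** *There is a deterministic online algorithm, not running in polynomial time, that for every sequence of updates keeps $|S_t|\le k$ and $\mathrm{cost}(S_t)\le(2+\epsilon)\,\mathrm{opt}_t$ at all times, with recourse*

$$O\big(k+T\,(\log(2k)/\epsilon)^{18}\big). \tag{1.1}$$

**Theorem 1.2.** *Let $k\ge50/\epsilon^2$ and $T\ge14/\epsilon$. There is a sequence of $T$ updates of opening costs, with unit demands, such that every random sequence of solutions with $\mathbb E[\mathrm{cost}(S_t)]\le(2-\epsilon)\,\mathrm{opt}_t$ for all $t$ has expected recourse $\Omega(\epsilon^2kT)$.*

So at ratio 2 the amortized recourse jumps from polylogarithmic to linear in $k$. The bound (1.1) does not depend on the number of points or on the magnitudes of distances, demands and opening costs. We have not optimized its exponent.

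Without opening costs the loss can be avoided, and our method becomes efficient.

**Theorem 1.3.** *Suppose that all opening costs are zero and only demands are updated. Let $\mathcal A$ be a deterministic $\alpha$-approximation algorithm for $k$-median. There is a deterministic online algorithm with ratio $(1+\epsilon)\alpha$ and recourse (1.1). Per update it makes $O(\log 2k)$ calls to $\mathcal A$ and uses polynomial additional time.*

For insertions and deletions of unit-demand clients, Theorem 1.3 and [13] give ratio $1+2/e+\epsilon$ in polynomial time, which is optimal unless $\mathrm P=\mathrm{NP}$. We do not match the update time of [3]. Whether Theorem 1.1 can be achieved in polynomial time remains open.

We borrow three ideas. The first is the alternative that either most clusters are well separated or many facilities can be closed cheaply [3, 9]. The second is the map from one solution to the closest facilities of another [11, 14]. The third is rebuilding at geometric time scales [2]. The main new ingredient is the layered construction of Section 4. It decides which facilities to buy early and which clients to postpone, and it loses the factor 2 only once over all layers.

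### 1.2. Organization of the paper

Section 2 presents the algorithm. Section 3 reduces its analysis to periods in which some facilities can be spared. Section 4 handles those periods and proves Theorems 1.1 and 1.3. Section 5 proves Theorem 1.2.

## 2. An algorithm with nested epochs

Ties are broken by a fixed order, and $c(u,\emptyset)=\infty$. For a client $j$, a point $u$ and a set $O$, the triangle inequality gives

$$c(j,u)+c(u,O)\le 2c(j,u)+c(j,O). \tag{2.1}$$

In particular, the right side bounds the distance from $j$ to the facility of $O$ closest to $u$ (compare Lemma 3.1 of [14]).

Let $q=\lceil200\log_2(2k)/\epsilon\rceil$ and $\delta=1/q$. For $i\ge0$ put

$$m_i=q^{4i},\quad \mu_i=2qm_i,\quad a_i=q^3m_i,\quad \sigma_i=q^8m_i,\quad \ell_i=q^{10}m_i,\quad \tau_i=q^{13}m_i.$$

If $k<2\ell_1$, solving every instance from scratch satisfies (1.1). Otherwise let $L\ge1$ be the largest integer with $2\ell_L\le k$. Then $L\delta\le\epsilon/200$ and $k<2q^{14}m_L$.

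An *epoch of level $i$* is a set of times $\{xm_i,\dots,(x+1)m_i-1\}$ with $x$ an integer. Its *children* are the epochs of level $i-1$ that it contains.

A *clustering* $V$ is a list of clusters $(s,N_s)$, where the centre $s$ is a facility and the sets $N_s$ partition $C$. A set may be empty, and clients need not be assigned to their closest centre. We name a cluster by its centre, although two clusters may have the same one.

- The *cost* of a cluster is $f_s+\sum_{j\in N_s}w_jc(j,s)$.
- Its *excess* is the amount saved by giving $N_s$ the best possible centre.
- The sums over all clusters are $\mathrm{cost}(V)$ and $\mathrm{ex}(V)$. We call $V$ *centred* if $\mathrm{ex}(V)=0$.

Let $\rho_s$ be the distance from $s$ to the closest centre of another cluster, and let $\lambda_s=\rho_s\,w(N_s)$. We call $V$ **rigid** at level $i$ if it has more than $k-\ell_i$ clusters and

$$\ell_i\Lambda>\mathrm{cost}(V),$$

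where $\Lambda$ is the $\ell_i$-th smallest of the values $\lambda_s$. Otherwise $V$ is **loose**.

At the start of an epoch $E$ of level $i$, the algorithm chooses a *base instance* $I_E$ and a centred clustering $O_E$ of it. For some fixed $\beta\ge1$ they must satisfy:

- **(B1)** $I_E$ differs from the first instance of $E$ in at most $qm_i$ points, and $O_E$ has at most $k+m_i$ clusters. If $E=\{t\}$, then $I_E=I_t$ and $O_E$ has at most $k$ clusters.
- **(B2)** $\mathrm{cost}(O_E)\le\beta\,\mathrm{opt}_t$ for all $t\in E$.

For Theorem 1.1, consider the instances obtained from the first instance of $E$ by setting fewer than $m_i$ entries to zero. Let $I_E$ be one with the least optimum, and let $O_E$ be an optimal clustering of it with at most $k$ clusters. Every $I_t$ with $t\in E$ is entrywise at least one of these instances, so (B2) holds with $\beta=1$.

We run the following procedure on each epoch of level $L$ in turn. The operation Snap is defined in Lemma 3.3. It changes a clustering so that it reuses almost all centres of a rigid one.

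**Algorithm 1.** Process$(E)$.

1. At the first time of $E$, compute $I_E$ and $O_E$.
2. If $E$ has level $L$, set $V_E\leftarrow O_E$. Otherwise set $V_E\leftarrow\mathrm{Snap}(V_P,O_E)$, where $P$ is the parent of $E$.
3. If $E$ has level 0, output the centres of $V_E$.
4. Else, if $V_E$ is rigid for $I_E$ at the level of $E$, process the children of $E$ in turn.
5. Else, produce the solutions for all times of $E$ as in Section 4.

We call $E$ *rigid* if step 4 applies and *loose* if step 5 applies.

## 3. Rigid and loose clusterings

In Sections 3.1 and 3.2 we fix a level $1\le i\le L$ and omit the index. Let $V$ be a clustering of an instance $I$, with at most $k+\mu$ clusters and finite cost $B$. Let $I'$ be an instance that differs from $I$ on a set $U$ of at most $\mu$ points. All constructions in these two sections take polynomial time.

### 3.1. Closing facilities

**Lemma 3.1.** *If $V$ has more than $k-\ell$ clusters, we can delete at most $\ell$ of them so that the remaining set $V'$ of centres satisfies $|V'|\le k-\ell/4-\mu$ and $\mathrm{cost}_I(V')\le B+\ell\Lambda$.*

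*Proof.* Join each cluster to a closest other cluster. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colourable. Among the $\ell$ clusters with the smallest $\lambda_s$, delete those of the most frequent colour. The closest neighbour of a deleted cluster $s$ remains, and moving $N_s$ to it costs at most $\lambda_s\le\Lambda$. At most $k+\mu-\ell/3\le k-\ell/4-\mu$ clusters remain. ∎

**Lemma 3.2.** *Let $V$ be loose and let $O\subseteq F$ be nonempty with $|O|\le k+\sigma$. Deleting at most $2\sigma$ facilities from $O$ gives a nonempty set of size at most $k-\sigma$ whose cost in $I'$ is at most $\mathrm{cost}_{I'}(O)+\delta B$.*

*Proof.* There is a set $V'$ of at most $k-\ell/4-\mu$ facilities with $\mathrm{cost}_I(V')\le2B$. Indeed, if $V$ has at most $k-\ell$ clusters take all its centres, and otherwise use Lemma 3.1. Let $Q=V'\cup(U\cap C)$. Then $|Q|\le k-\ell/4$ and $\sum_jw'_jc(j,Q)\le2B$, where $w'$ denotes the demands of $I'$.

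We may assume that $x=|O|-k+\sigma$ is positive, so $0<x\le2\sigma$. For each point of $Q$, protect its closest facility in $O$. At least $\ell/4-\sigma\ge\ell/8$ facilities are unprotected.

Give each facility of $O$ the load $\sum 2w'_jc(j,Q)$, summed over the clients it serves. By (2.1), deleting a set of unprotected facilities raises the cost by at most their total load. Delete the $x$ unprotected facilities with the least loads. The increase is at most $\frac{2\sigma}{\ell/8}\cdot4B=64\delta^2B\le\delta B$. ∎

### 3.2. Pairing

**Lemma 3.3.** *Let $V$ be rigid. Let $O$ be a centred clustering of $I'$ with finite cost $B'$ and at most $k'$ clusters, where $k\le k'\le k+\mu$. There is a clustering $\hat O=\mathrm{Snap}(V,O)$ of $I'$ with at most $k'$ clusters such that:*

1. *the sets of centres of $\hat O$ and $V$ differ in at most $\tau$ facilities;*
2. *both $\mathrm{cost}(\hat O)-B'$ and $\mathrm{ex}(\hat O)$ are at most $\mathrm{ex}(V)+8\delta(B+B')$.*

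*Proof.* Let $v_j$ and $o_j$ be the distances from $j$ to its centres in $V$ and $O$.

**Case 1: $B'>q\ell\Lambda$.** Take $V'$ from Lemma 3.1, so that $\mathrm{cost}_I(V')\le2\ell\Lambda<2\delta B'$.

Assign each client $j\notin U$ to its closest facility in $V'$, provided that this facility is not in $U$. With every other client associate a point $u\in U$: the client itself if it lies in $U$, and otherwise its closest facility in $V'$. Assign that client to the centre of $O$ closest to $u$. This forms at most $\mu$ further clusters, and we then give each of them its best centre.

There are at most $k$ clusters, and at most $\ell+2\mu\le\tau$ centres have changed. By (2.1) the cost is at most $B'+2\,\mathrm{cost}_I(V')\le(1+4\delta)B'$. Only the clusters of the first kind can have positive excess, and their total cost is at most $2\delta B'$.

**Case 2: $B'\le q\ell\Lambda$.** Let $\pi$ map each cluster of $O$ to the cluster of $V$ with the closest centre. The *degree* of $s$ is $|\pi^{-1}(s)|$. Let $\kappa_s$ be the sum of $w_j(v_j+o_j)$ over the clients $j\notin U$ that lie in $N_s$ or in a cluster of $\pi^{-1}(s)$. Then

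$$\sum_s\kappa_s\le2(B+B')\le4q\ell\Lambda. \tag{3.1}$$

Call $s$ *irregular* if one of the following holds.

- (i) $\lambda_s<\Lambda$.
- (ii) $U$ contains the centre or a client of $s$, or of a cluster in $\pi^{-1}(s)$.
- (iii) $\kappa_s>\delta\Lambda$.

Fewer than $\ell$ clusters satisfy (i). The others have distinct centres, because $\Lambda>0$, so each point of $U$ makes at most two of them satisfy (ii). By (3.1), at most $4q^2\ell$ clusters satisfy (iii). In total at most $5q^2\ell$ clusters are irregular.

A client is *crossing* if it lies in a cluster $s$ of $V$ and in a cluster $o$ of $O$ with $\pi(o)=s'\ne s$. For such a client,

$$v_j+o_j\ge c(s,o)\ge c(s,s')/2\ge\max\{\rho_s,\rho_{s'}\}/2.$$

Hence, for regular $s$, the crossing clients counted in $\kappa_s$ have total demand at most

$$2\kappa_s/\rho_s\le2\delta\,w(N_s). \tag{3.2}$$

In particular, a regular cluster has positive degree.

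Call $s$ *good* if it is regular and has degree 1, and pair it with the cluster $o\in\pi^{-1}(s)$. The number of clusters of $O$ exceeds that of $V$ by less than $2\ell$, and at most $5q^2\ell$ clusters have degree 0. So at most $2\ell+5q^2\ell$ clusters have degree 2 or more. Therefore at most $11q^2\ell$ clusters of $V$ and at most $12q^2\ell$ clusters of $O$ are unpaired.

Obtain $\hat O$ from $O$ by replacing the centre $o$ by $s$ in every pair, keeping the client sets. Property 1 holds because $23q^2\ell\le\tau$.

Consider a pair $(s,o)$, and let $N_o$ be the client set of $o$. By (3.2), $w(N_s\triangle N_o)\le2\delta w(N_s)$, and so $w(N_s\cap N_o)\ge w(N_s)/2$. Every client in the intersection has $v_j+o_j\ge c(s,o)$, which gives $c(s,o)\,w(N_s)\le2\kappa_s$. No point of $U$ is involved in the pair, so the replacement raises the cost by at most

$$\mathrm{ex}(s)+c(s,o)\,w(N_s\triangle N_o)\le\mathrm{ex}(s)+4\delta\kappa_s,$$

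where $\mathrm{ex}(s)$ is the excess of $(s,N_s)$. Summing and using (3.1) bounds $\mathrm{cost}(\hat O)-B'$. This difference equals $\mathrm{ex}(\hat O)$, since $O$ is centred and has the same client sets. ∎

### 3.3. Analysing the epochs

By (B1), the base instance of an epoch of level $i$ differs in at most $\mu_i$ points from every instance of the epoch, and from the base instance of every child. So the lemmas above apply.

**Lemma 3.4.** *For every processed epoch $E$ of level $i$ and every $t\in E$, both $\mathrm{ex}(V_E)$ and $\mathrm{cost}(V_E)-\mathrm{cost}(O_E)$ are at most $24(L-i)\delta\beta\,\mathrm{opt}_t$. In particular, $\mathrm{cost}(V_E)\le2\beta\,\mathrm{opt}_t$.*

*Proof.* Both quantities are zero at level $L$. By induction and (B2), each use of Lemma 3.3 has $B+B'\le3\beta\,\mathrm{opt}_t$, so it adds at most $24\delta\beta\,\mathrm{opt}_t$. ∎

This gives ratio $1+\epsilon$ at step 3 when $\beta=1$. For the loose epochs we will prove a cost bound and two further properties.

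- **(R1)** In a loose epoch of level $h<L$ with parent $P$, every output differs from the set of centres of $V_P$ in at most $3\tau_{h+1}$ facilities.
- **(R2)** The changes between consecutive times in the same loose epoch number $O(k+Tq^{12})$ in total.

**Lemma 3.5.** *If (R1) and (R2) hold, the recourse is $O(k+Tq^{18})$.*

*Proof.* Every output in a rigid epoch $P$ of level $i$ differs from the centres of $V_P$ in at most $3\tau_i$ facilities. For a child of level 0 this follows from Lemma 3.3, and for a loose child from (R1). For a rigid child it follows by induction, since $\tau_i+3\tau_{i-1}\le3\tau_i$.

Let $t\ge1$, and let $i\le L$ be the highest level at which an epoch starts at $t$. If $i=L$, there are at most $2k=O(q^{14}m_L)$ changes at time $t$. Otherwise $t-1$ and $t$ lie in the same epoch of level $i+1$. If that epoch is contained in a loose epoch, (R2) counts the changes. If not, it is rigid and there are at most $6\tau_{i+1}=6q^{17}m_i$ changes. Each value of $i$ occurs at most $T/m_i$ times, and $L+1\le q$. ∎

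## 4. Serving a loose epoch

### 4.1. Layers

Fix a loose epoch $E$ of level $h\ge1$. The solution is the union of *layers* $h,h-1,\dots,0$. Layer $i$ is rebuilt at the first time of every epoch of level $i$ in $E$, higher layers first. Let $U_i$ be the set of points updated since it was last built, so $|U_i|<m_i$.

For $i\ge1$, layer $i$ consists of:

- a set $X_i$ of purchased facilities;
- a set $H_i$ of points, called *anchors*;
- a set $A_i$ of cheap facilities.

The layer opens $X_i\setminus U_i$ and, for each anchor, the closest facility of $A_i\setminus U_i$ if there is one.

For $D\subseteq F\cup C$ define

$$z^i_j(D)=\min_{i<l\le h}\ \min\Big\{c\big(j,X_l\setminus(U_l\cup D)\big),\ \min_{u\in H_l}\big[c(j,u)+c\big(u,A_l\setminus(U_l\cup D)\big)\big]\Big\},$$

so that $z^h_j=\infty$. This is the distance that the layers above $i$ would guarantee to $j$ if the points of $D$ were also updated. It is nondecreasing in $D$.

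For $i<h$, let $\mathcal X_i$ be the family of all sets of at most $2a_{i+2}$ facilities. Let $\mathcal X_h$ consist of the sets $X$ with $|X|\le k-\sigma_h$ and, if $h<L$, with $|X\triangle R|\le2\tau_{h+1}$. Here $R$ is the set of centres of $V_P$ for the parent $P$ of $E$.

**Algorithm 2.** Build-Layer$(i)$, for $i\ge1$. A tilde marks a value at the time of the call.

1. For $X\subseteq F$ and $H,D\subseteq F\cup C$, let $y^X_j(D)=\min\{\tilde z^i_j(D),\,c(j,X\setminus D)\}$ and
$$\Phi(X,H,D)=\sum_{x\in X}\tilde f_x+\sum_j\tilde w_j\min\big\{y^X_j(D),\ 6y^X_j(\emptyset),\ 2c(j,H)\big\}.$$
2. For $r=0,\dots,q$ compute
$$\Psi_r=\min_{X\in\mathcal X_i,\ 1\le|H|\le3(r+1)a_i}\ \ \max_{|D|\le2(q-r)m_i}\Phi(X,H,D).$$
3. Choose $r<q$ with $\Psi_r-\Psi_{r+1}\le\delta\Psi_0$, and let $(X_i,H_i)$ attain $\Psi_r$.
4. Let $A_i=\{x\in F:\tilde f_x\le\Psi_0/(q^6m_i)\}$.

We show below that $\Psi_0$ is finite. The sequence $\Psi_r$ is nonnegative and nonincreasing, so step 3 is possible. Note that $|H_i|\le3qa_i$.

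Layer 0 opens a nonempty set $X\in\mathcal X_0$ that minimizes $\mathrm{cost}_f(X)+\sum_jw_j\min\{z^0_j(\emptyset),c(j,X)\}$.

**The idea behind the layers.** A layer must last for $m_i$ updates, so it cannot rely on any facility that matters much. It may instead postpone a client by leaving it at an anchor, at twice the distance. The factor 2 is the one in (2.1): if the client's optimal facility turns out to be cheap, the anchor's own cheap facility serves the client at the price already counted plus its optimal service cost. The term $6y^X_j(\emptyset)$ accounts for repairs by lower layers. Step 3 ensures that a few more anchors and a few fewer updates would hardly help.

**Lemma 4.1.** *At most $k$ facilities are open at any time, and (R1) and (R2) hold.*

*Proof.* Outside $X_h$, the number of open facilities is at most

$$\sum_{i=1}^h3qa_i+\sum_{i=0}^{h-1}2a_{i+2}\le3a_{h+1}\le\sigma_h.$$

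So $|S_t|\le k$. If $h<L$, then $|S_t\triangle R|\le2\tau_{h+1}+m_h+\sigma_h\le3\tau_{h+1}$.

Between rebuilds, an anchor abandons its facility only when that facility is updated. Hence the anchors of layer $i$ open at most $3qa_i+m_i$ facilities in one epoch of level $i$. Such an epoch therefore causes $O(q^{11}m_i)$ changes in layer $i$ if $i<h$. If $i=h$, it causes $O(q^4m_h)$ changes after its first time. At most $T/m_i+1$ epochs of level $i$ are started, and $q^{10}m_L\le k$. Summing over the levels gives (R2). ∎

### 4.2. Analysing one layer

Fix a time $t\in E$. Quantities without a tilde refer to this time.

**Lemma 4.2.** *There is a solution $O$ with $\mathrm{cost}(O)\le(1+26L\delta)\,\mathrm{opt}_t$ such that $O\setminus G\in\mathcal X_h$ whenever $|G|\le3a_h$.*

*Proof.* Take an optimal clustering of $I_t$ and, if $h<L$, snap it to $V_P$. By Lemmas 3.3 and 3.4 its centres cost at most $(1+24L\delta)\,\mathrm{opt}_t$. Apply Lemma 3.2 to them with $V=V_E$. This adds at most $2\delta\,\mathrm{opt}_t$ and leaves a set $O$ of size at most $k-\sigma_h$. If $h<L$, then $|(O\setminus G)\triangle R|\le\tau_{h+1}+2\sigma_h+3a_h\le2\tau_{h+1}$. ∎

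Let $\Gamma=4\,\mathrm{cost}(O)$. Rank the facilities of $O$ by decreasing opening cost. A facility of rank greater than $a$ costs at most $\Gamma/a$.

We will construct nonempty sets $O=O_h\supseteq O_{h-1}\supseteq\dots\supseteq O_0$. Given $O_i$, define

$$\varphi^i_j(D)=\min\big\{z^i_j(D),\ 6z^i_j(\emptyset),\ 2c(j,O_i)\big\},\qquad M_i=\max_{|D|\le2qm_i}\sum_jw_j\varphi^i_j(D).$$

Thus $M_h=2\,\mathrm{cost}_s(O)$. Let $P_i$ be the opening cost of the facilities that layer $i$ has open at time $t$.

**Lemma 4.3.** *Let $1\le i\le h$. Suppose that $M_i+\mathrm{cost}_f(O)\le\Gamma$, and that $|O_i|\le2a_{i+2}$ if $i<h$. Then there are sets $Y_i,O_{i-1}\subseteq O_i$ such that all facilities of $Y_i$ have rank greater than $a_i$, the set $O_{i-1}$ is nonempty and has at most $4qa_i$ facilities of rank greater than $a_{i+1}$, and*

$$P_i+M_{i-1}\le M_i+\mathrm{cost}_f(Y_i)+6\delta\Gamma. \tag{4.1}$$

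*Proof.* Write $m,a,U,X,H,z,\varphi$ for the objects of index $i$, and $z',\varphi',O'$ for those of index $i-1$. Write $y_j=y^X_j$. Let $o(j)$ be the facility of $O_i$ closest to $j$, and let $o_j=c(j,O_i)$. The definitions give

$$z_j(D)=\tilde z_j(U\cup D),\qquad z'_j(D)\le y_j(U\cup D)\le z_j(D). \tag{4.2}$$

**Step 1: a competitor.** The *first load* of $o\in O_i$ is the sum of $w_j\min\{o_j,z_j(\emptyset)\}$ over the clients with $o(j)=o$. These loads add up to at most $M_i\le\Gamma$.

Let $G$ consist of $U$, the facilities of rank at most $a$, and the $a$ facilities of $O_i$ with the largest first loads (all of them if there are fewer). Then $1\le|G|\le3a$. Put $Y=Y_i=O_i\setminus G$. We have $Y\in\mathcal X_i$. Every facility of $Y$ has first load at most $\Gamma/a$, and its opening cost has not changed since the layer was built.

Consider $\Phi(Y,K\cup G,D^*)$ for any set $K$ and any $D^*$ with $|D^*|\le2qm$. The clients in $U$ contribute zero, because $U\subseteq G$. A client $j\notin U$ with $o(j)\in Y\cap D^*$ contributes at most $6w_j\min\{o_j,z_j(\emptyset)\}$. Together these clients contribute at most $12qm\,\Gamma/a\le\delta\Gamma$, and we set $u_j=0$ for them. For every other client $j\notin U$, let $u_j$ be the minimum that multiplies $\tilde w_j=w_j$ in $\Phi$. Then

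$$\Phi(Y,K\cup G,D^*)\le\mathrm{cost}_f(Y)+\sum_{j\notin U}w_ju_j+\delta\Gamma, \tag{4.3}$$

$$u_j\le\min\{\varphi_j(D^*),\ 2c(j,K),\ 2c(j,U)\},\qquad u_j\le o_j\ \text{ if }o(j)\in Y. \tag{4.4}$$

Taking $K=\emptyset$ shows that $\Psi_0\le\mathrm{cost}_f(Y)+M_i+\delta\Gamma\le2\Gamma$.

From now on take $K=H$. Let $r$ be the index chosen by Algorithm 2, and let $D^*$ maximize $\Phi(Y,H\cup G,\cdot)$ among the sets of size at most $2(q-r-1)m$. This maximum is at least $\Psi_{r+1}$, since $|H\cup G|\le3(r+2)a$.

**Step 2: the set $O'$.** Let $\theta_j=\min\{6y_j(\emptyset),2c(j,H)\}$. The *second load* of $o\in O_i$ is the sum of $w_j\theta_j$ over the clients $j\notin U$ with $o(j)=o$. These loads add up to at most $6\Phi(X,H,\emptyset)\le6\Psi_0\le12\Gamma$.

Let $O'$ consist of the following facilities of $O_i$:

- those of rank at most $a_{i+1}$;
- those in $G$;
- the one closest to each point of $U\cup H$;
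- the $a$ with the largest second loads.

The last three groups contain at most $3a+m+3qa+a\le4qa$ facilities, and $O'$ is nonempty because $H$ is. By (2.1),

$$c(j,O')\le o_j+2c(j,U\cup H). \tag{4.5}$$

**Step 3: reassigning the clients.** Fix any $D$ with $|D|\le2qm_{i-1}\le m$. Let

$$v_j=\min\{y_j(U\cup D\cup D^*),\ 6y_j(\emptyset),\ 2c(j,H)\}.$$

Since $|U\cup D\cup D^*|\le2(q-r)m$, the choice of $r$ and (4.3) give

$$\sum_{x\in X}\tilde f_x+\sum_{j\notin U}w_jv_j\le\Psi_r\le\mathrm{cost}_f(Y)+\sum_{j\notin U}w_ju_j+3\delta\Gamma. \tag{4.6}$$

Let $b_j=\min\{z_j(D\cup D^*),6z_j(\emptyset)\}$, so that $\varphi_j(D\cup D^*)=\min\{b_j,2o_j\}$. By (4.2), $\varphi'_j(D)\le b_j$. For $j\in U$, inequality (4.5) then gives $\varphi'_j(D)\le\min\{b_j,2o_j\}$.

For $j\notin U$ we claim that

$$\varphi'_j(D)+u_j-v_j\le\min\{b_j,2o_j\}+e_j, \tag{4.7}$$

with errors $e_j\ge0$ that satisfy $\sum w_je_j\le2\delta\Gamma$. Unless stated otherwise, $e_j=0$. By (4.4), $u_j\le\min\{b_j,2o_j\}$, so (4.7) holds whenever $\varphi'_j(D)\le v_j$. We distinguish cases according to the term that attains $v_j$.

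1. *$v_j=y_j(U\cup D\cup D^*)$.* Then $\varphi'_j(D)\le z'_j(D)\le v_j$ by (4.2).

2. *$v_j=6y_j(\emptyset)$.* If $y_j(U)=y_j(\emptyset)$, then $\varphi'_j(D)\le6z'_j(\emptyset)\le v_j$. Otherwise the facility that realizes $y_j(\emptyset)$ lies in $U$, so $c(j,U)\le v_j/6$. Now (4.4) gives $u_j\le v_j/3$, and (4.5) gives $\varphi'_j(D)\le\min\{b_j,2o_j\}+2v_j/3$. Adding these proves (4.7).

3. *$v_j=2c(j,H)$.* Then $u_j\le v_j$, so the left side of (4.7) is at most $\varphi'_j(D)\le b_j$. There are three subcases.

   (a) $o(j)\in O'$. Then also $\varphi'_j(D)\le2o_j$.

   (b) $o(j)\notin O'$ and $\Psi_0\le\delta\Gamma$. By (4.5), $\varphi'_j(D)\le2o_j+2v_j$. Take $e_j=2v_j$. These errors total at most $2\Psi_0\le2\delta\Gamma$.

   (c) $o(j)\notin O'$ and $\Psi_0>\delta\Gamma$. Then $o(j)\in Y$, and its opening cost is at most $\Gamma/a_{i+1}<\Psi_0/(q^6m)$. So $o(j)\in A_i\setminus U$. Applying (2.1) to the anchor closest to $j$ gives
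   $$z'_j(D')\le v_j+o_j\quad\text{whenever }o(j)\notin D'.$$
   If $o(j)\notin D$, this and $u_j\le o_j$ bound the left side of (4.7) by $2o_j$. If $o(j)\in D$, we use $D'=\emptyset$ and $v_j=\theta_j$ to bound it by
   $$6z'_j(\emptyset)\le6\big(\theta_j+\min\{o_j,z_j(\emptyset)\}\big)=:e_j.$$
   A facility outside $O'$ has first load at most $\Gamma/a$ and second load at most $12\Gamma/a$. So these errors total at most $78|D|\Gamma/a\le2\delta\Gamma$.

The conditions on $\Psi_0$ in (b) and (c) exclude each other, so the claim holds.

Multiply (4.7) by $w_j$, sum over $j\notin U$, add the clients of $U$, and use (4.6). Since $|D\cup D^*|\le2qm$,

$$\sum_{x\in X}\tilde f_x+\sum_jw_j\varphi'_j(D)\le M_i+\mathrm{cost}_f(Y)+5\delta\Gamma.$$

The set $O'$ does not depend on $D$, so we may maximize over $D$. Finally, the layer opens only facilities that have not been updated since it was built. Those opened by its anchors cost at most $3qa\,\Psi_0/(q^6m)\le\delta\Gamma$ in total. This proves (4.1). ∎

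### 4.3. Putting it all together

*Proof of Theorem 1.1.* Apply Lemma 4.3 for $i=h,h-1,\dots,1$, and put $Y_0=O_0$. We check its hypotheses as we go.

Each set $O_{i-1}$ has at most $a_{i+1}+4qa_i\le2a_{i+1}$ facilities, which is the size required in the next step. Its facilities of rank greater than $a_{i+1}$ cost at most $4qa_i\Gamma/a_{i+1}\le\delta\Gamma$ in total. Apart from these, the ranks in $Y_i$ lie in

$$(0,a_2]\ \text{ if }i=0,\qquad(a_i,a_{i+2}]\ \text{ if }0<i<h,\qquad(a_h,\infty)\ \text{ if }i=h.$$

No rank belongs to more than two of these intervals. Hence, at any stage, the sets $Y_i$ constructed so far have total opening cost at most $2\,\mathrm{cost}_f(O)+h\delta\Gamma$.

Adding the inequalities (4.1) obtained so far and using $M_h=2\,\mathrm{cost}_s(O)$ gives $M_i\le2\,\mathrm{cost}(O)+7h\delta\Gamma$. Since $28h\delta\le1$, we get $M_i+\mathrm{cost}_f(O)\le\Gamma$, and the induction continues.

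Layer 0 could have chosen $O_0$, and the higher layers serve each client $j$ within distance $z^0_j(\emptyset)$. Therefore

$$\begin{aligned}\mathrm{cost}(S_t)&\le\sum_{i=1}^hP_i+\mathrm{cost}_f(O_0)+M_0\\&\le M_h+\sum_{i=0}^h\mathrm{cost}_f(Y_i)+6h\delta\Gamma\\&\le(2+28h\delta)\,\mathrm{cost}(O).\end{aligned}$$

By Lemma 4.2 this is at most $(2+100L\delta)\,\mathrm{opt}_t\le(2+\epsilon)\,\mathrm{opt}_t$. Lemma 3.4 covers the times outside loose epochs. Lemmas 3.3, 3.5 and 4.1 give the cardinality and recourse bounds. ∎

### 4.4. Special case when the opening costs are zero

*Proof of Theorem 1.3.* We use Algorithm 1 with different base instances and a simpler rule for loose epochs.

At level 0, run $\mathcal A$ on $I_t$. For an epoch $E$ of level $i\ge1$, write $m=m_i$. Let $K$ be the $qm$ clients with the largest values of $w_jc(j,F)$ at the start of $E$, or all clients if there are fewer. Obtain $I_E$ by setting their demands to zero, and run $\mathcal A$ on it with $k+m$ facilities. At every level, $O_E$ is the resulting clustering with each centre replaced by the best one for its cluster. Then (B1) holds, and so does (B2) at level 0 for any $\beta\ge\alpha$.

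Let $i\ge1$ and $t\in E$. Let $U$ be the set of clients updated since the start of $E$, and let $o_j$ be the distance from $j$ to an optimal solution of $I_t$. Add to that solution the closest facility of each client in $U$.

If $U\setminus K$ is nonempty, then $K\setminus U$ contains at least $(q-1)m$ clients, whose values $w_jc(j,F)$ add up to at most $\mathrm{opt}_t$. By the choice of $K$, the clients of $U\setminus K$ thus cost at most $2\delta\,\mathrm{opt}_t$ in $I_E$. Hence

$$\mathrm{cost}(O_E)\le\alpha\Big(\sum_{j\notin K\cup U}w_jo_j+2\delta\,\mathrm{opt}_t\Big), \tag{4.8}$$

which gives (B2) with $\beta=2\alpha$.

If $E$ is loose, apply Lemma 3.2 with $I'=I_E$ to the centres of $V_E$. This gives a set $X$ of size at most $k-\sigma_i$. At time $t$, open $X$ and the closest facility of each client in $K\cup U$. Since $(q+1)m\le\sigma_i$, at most $k$ facilities are open. Property (R1) follows from Lemmas 3.2 and 3.3. Each later update in $E$ opens at most one facility, so (R2) holds.

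The clients of $K\cup U$ pay at most $\sum_{j\in K\cup U}w_jo_j$. By (4.8) and Lemmas 3.2 and 3.4,

$$\mathrm{cost}(S_t)\le\alpha(1+2\delta+48L\delta+4\delta)\,\mathrm{opt}_t\le(1+\epsilon)\alpha\,\mathrm{opt}_t.$$

Lemma 3.4 gives the same bound at all other times, and Lemma 3.5 bounds the recourse. At most $L+1$ epochs start at any time, and each needs one call to $\mathcal A$ and polynomial additional work. ∎

## 5. Tight example

*Proof of Theorem 1.2.* Let $g=\lceil6/\epsilon\rceil$ and $N=\lfloor k/g\rfloor$, so that $N\ge4/\epsilon$.

There are $k+N-1$ *leaves*, each holding a client of unit demand and a facility of cost 0. Choose $g$ disjoint groups of $N$ leaves. Each group has a *hub* facility at distance 1 from its leaves. All other distances between different locations are 2.

In *phase* $\gamma$, the hub of group $\gamma$ costs 0 and the other hubs cost $N$. The sequence cycles through the phases $1,\dots,g$. Moving to the next phase takes two updates.

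In phase $\gamma$ we can open the free hub and all $k-1$ leaves outside its group, so $\mathrm{opt}\le N$. Now consider any solution in this phase. Let $Z\ge N-1$ be its number of closed leaves, and let $x_\gamma$ be the number of these in group $\gamma$. An expensive hub saves at most what it costs, so the solution costs at least $2Z-x_\gamma\ge Z$. If its expected cost is at most $(2-\epsilon)N$, then

$$\mathbb E[Z]\le2N\qquad\text{and}\qquad\mathbb E[x_\gamma]\ge\epsilon N-2\ge\epsilon N/2.$$

The groups are disjoint. So, in expectation, at least $g\epsilon N/2\ge3N$ different leaves are closed at some moment of a cycle, while at most $2N$ are closed at its start. Every cycle of $2g\le14/\epsilon$ updates therefore has expected recourse at least $N$. The total is at least $\lfloor T/(2g)\rfloor N=\Omega(\epsilon^2kT)$. ∎

The argument is unchanged if the expensive hubs cost $\infty$. Thus the factor 2 is already unavoidable for $k$-median once facilities can be deleted and reinserted.
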